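# Active Ranking of Drifting Items without Strong Stochastic Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Without Strong Stochastic Transitivity, ranking $n$ items can cost $n$ times as much as comparing all adjacent pairs, because those pairs must first be found. We ask whether this price has to be paid repeatedly when the ranking changes over time. Suppose that neighbors swap at rate $\lambda$, that the currently adjacent pairs have probability gap at least $\Delta$, and that all other pairs obey only Weak Stochastic Transitivity. We give an algorithm, Drift-Rank, that pays the price once. For $1/n\le\lambda/\Delta^2\le1/\mathrm{polylog}(n)$, after $\widetilde O(n^2/\Delta^2)$ initial comparisons, it places the item of rank $k$ within $\widetilde O(1+k\lambda/\Delta^2)$ of its true position, simultaneously for all $k$. We prove that the initial cost and the error at every rank scale are optimal up to logarithmic factors. In particular, dropping Strong Stochastic Transitivity squares the optimal average tracking error.

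## 1 Introduction

Rankings of players, teams and products are seldom computed only once. The underlying order changes while comparisons are being collected, and the published ranking has to follow it.

For a fixed order, the cost of ranking depends on how the noise is structured. *Weak Stochastic Transitivity (WST)* asks only that the better item of each pair be favored. *Strong Stochastic Transitivity (SST)* also asks that its advantage not shrink as the two items move apart. If adjacent items have probability gap $\Delta$, then $\widetilde O(n/\Delta^2)$ comparisons suffice under SST [11]. Under WST, the Probe-Rank algorithm of Lou et al. [10] uses $\widetilde O(n^2/\Delta^2)$. They attribute the extra factor of $n$ to the search for each item's neighbors. In their hard instance $\mathcal I_{WST}$, every nonadjacent comparison is almost a fair coin.

Is this search a one-time expense? Let the order in $\mathcal I_{WST}$ undergo about one random adjacent swap per comparison, with $\Delta$ constant. Two items then remain neighbors for about $n$ comparisons, whereas the search takes about $n^2$. Nearly every adjacency it discovers is obsolete before it ends. Even an exact copy of the ranking, supplied once every $n^2$ comparisons, would be out of date by about $\sqrt n$ positions per item. We show that polylogarithmic error is nevertheless attainable, starting from no information.

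**Contribution.** Let $\kappa=\lambda/\Delta^2$. Up to a constant, this is the number of moves an item makes in the time needed to decide one adjacent pair.

- We propose *Drift-Rank*, whose error at rank $k$ is $\widetilde O(1+\kappa k)$ after $\widetilde O(n^2/\Delta^2)$ comparisons (Theorem 2). The nonadjacent probabilities may be chosen by an adaptive adversary.
- We prove that every algorithm has error $\Omega(\kappa k)$ among the top $k$ items, when $\kappa\le1$ and $\kappa k$ exceeds a constant. It also needs $\Omega(n^2/\Delta^2)$ comparisons before its Kendall distance becomes $o(n^2)$ (Theorem 3).
- It follows that the optimal average error is $\widetilde\Theta(\kappa n)$ under WST, against $\widetilde\Theta(\sqrt{\kappa n})$ under SST (Corollary 4).

## 2 Preliminaries

**Notation** The items are $[n]=\{1,\dots,n\}$. A ranking is a bijection from items to positions, position 1 being the best. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\widetilde O,\widetilde\Theta$ hide powers of $L=\lceil8\ln(n/\delta)\rceil$, where $\delta\in(0,1)$ is the failure probability.

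**Problem setup** Let $r_t(v)$ be the true rank of item $v$ at real time $t\ge0$. For each $i<n$, the items in positions $i$ and $i+1$ swap at the times of an independent Poisson process of rate $\lambda$. We call this a swap at *boundary* $i$. This is the Poisson version of the evolving data model [2], with about $\alpha=\lambda n$ swaps per comparison. Time multiplied by $\lambda$ is called *swap time*.

At each time $t=1,2,\dots$ the algorithm compares one pair $u,v$, and $u$ wins with probability $p^t_{u,v}=1-p^t_{v,u}$. For a given $\Delta\in(0,1/4]$, we assume only that

$$
r_t(u)<r_t(v)\ \Rightarrow\ p^t_{u,v}\ge\tfrac12,
\qquad
r_t(u)=r_t(v)-1\ \Rightarrow\ p^t_{u,v}\ge\tfrac12+\Delta. \tag{1}
$$

The *gap* of a pair is $|p^t_{u,v}-\frac12|$. Subject to (1), the probabilities may depend arbitrarily on the history. Future swaps and the algorithm's future random choices are independent of that history.

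The algorithm knows $n,\lambda,\Delta$ but does not observe the swaps. At time $t$ it reports a ranking $\pi_t$ based on the comparisons made before $t$. Let $\mathrm{Inv}_k(t)$ be the number of pairs among the true top $k$ items that $\pi_t$ misorders. Thus $\mathrm{Inv}_n(t)$ is the Kendall distance, and we call $\mathrm{Inv}_n(t)/n$ the *average error*.

**Definition 1** (accuracy). *A ranking $\pi$ is $(k,D)$-accurate at time $t$ if $\pi(u)<\pi(v)$ whenever $r_t(u)\le k$ and $r_t(v)>r_t(u)+D$.*

Here $k$ and $D$ are real, and $k$ may exceed $n$. Every ranking is $(k,n)$-accurate. Counting the items forced to precede or follow $v$ shows that a $(k,D)$-accurate ranking satisfies

$$
r_t(v)\le k\ \Rightarrow\ |\pi(v)-r_t(v)|\le D,
\qquad
r_t(v)>k\ \Rightarrow\ \pi(v)>k-D. \tag{2}
$$

## 3 Related work

Quadratic lower bounds under WST go back to Falahatgar et al. [5]. Lou et al. [10] obtained an upper bound that involves only adjacent gaps. Jin et al. [9] extended it to several oracles and proved a matching lower bound for approximate ranking. Saad et al. [12] give instance-dependent bounds for finding the best item. The order is fixed in all these works. It is also fixed in generalized sorting [4, 8], where the comparable pairs are moreover known.

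Anagnostopoulos et al. [2] introduced sorting of evolving data. Besa et al. [3] reached the optimal Kendall distance $O(n)$ for $\alpha=1$. Giakkoupis, Kiwi and Los [6] did so for every constant $\alpha$, and bounded the maximum error by $O(\alpha\log n)$. These results assume that every pair can be compared without error. The algorithm of [6] compares neighbors in its own list. Those need not be true neighbors, so under (1) they may give no information.

Table 1: Guarantees for fixed and drifting rankings.

| Algorithm | Comparisons | Drift | Guarantee |
|---|---|---|---|
| Probe-Rank [10] | noisy, WST | none | exact after $\widetilde O(n^2/\Delta^2)$ comparisons |
| Repeated insertion sort [3] | all noiseless | $\alpha=1$ | Kendall distance $O(n)$ |
| Naïve Sort [6] | all noiseless | $\alpha\ge1$ | maximum error $O(\alpha\log n)$ |
| Drift-Rank (this paper) | noisy, WST | $\Delta^2\le\alpha\le cn\Delta^2/L^{13}$ | error $\widetilde O\big(1+\frac{\alpha k}{n\Delta^2}\big)$ at rank $k$ |

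Several ingredients have precedents. Our pairwise test is a fixed-accuracy form of Successive-Comparison [10]. The principle that a smaller error permits a shorter phase, and hence less drift, appears in the analysis of [6]. Lemma 9 uses exponential drift analysis in the style of Hajek [7]. The lower bound sums two-point tests, as in Assouad's method. Alpay and Sarioglu [1] used the parity of unobserved swaps in a lower bound for oblivious schedules. To our knowledge, tracking under (1) has not been studied.

## 4 Proposed algorithm

Suppose the top $k$ items are known to within $D$ positions. Searching $D$ candidate neighbors for each of them takes about $kD/\Delta^2$ comparisons. Meanwhile, items move about $\sqrt{\kappa kD}$ positions. This suggests that the error can be reduced as long as $D\gg\kappa k$.

Two obstacles stand in the way. The relations we collect hold at different times, so their transitive closure is unreliable. Also, a decisive result does not show that two items are close, since distant pairs may be easy to compare.

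The drift itself resolves both. **If we observe $u\succ v$ at one time and $v\succ u$ at another, then $u$ and $v$ crossed in between.** We join such pairs by undirected edges. The resulting graph has the coarse geometry of a line. We find an item near the top by repeated challenges, and sort all items by their graph distance from it.

Let $b=\lceil2L/\Delta^2\rceil$.

---

**Subroutine 1** Test$(u,v)$

1. Compare $u$ and $v$ at $b$ consecutive times.
2. If one of them wins at least $b(1+\Delta)/2$ times, **return** that it is the better item. Otherwise **return** 'unsure'.

---

Time is divided into *frames* of $2Lb$ comparisons. With absolute constants $C_1,C_2$ fixed in Appendix A, put

$$
\epsilon=2Lb\lambda,\qquad \theta=C_2L^{11}\epsilon,\qquad D_j=n2^{-j},\qquad k_j=D_j/\theta .
$$

A frame lasts $\epsilon$ in swap time. Let $J$ be the largest integer with $D_J\ge C_2L^{11}$. The algorithm runs $J\le L$ levels concurrently. Each level owns two fixed blocks of $b$ comparisons in every frame, and unused blocks are idle.

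---

**Algorithm 2** Drift-Rank

1. Initialize rankings $\pi^{(0)},\dots,\pi^{(J)}$ arbitrarily.
2. Each level $j=0,\dots,J-1$ repeats forever: copy $\pi^{(j)}$, run Refine on the copy with parameters $(k_j,D_j)$, and store the result in $\pi^{(j+1)}$.
3. At any time, give each item $v$ the score $\pi^{(j)}(v)$, where $j$ is the largest index with $\pi^{(j)}(v)\le k_j/2$. **Report** the items in order of increasing score.

---

**Subroutine 3** Refine$(\pi,k,D)$

1. Set $m=\min\{n,\lfloor2k\rfloor\}$, $A=m\epsilon$, $s=\lceil6\sqrt{LAD}\rceil$, $N=\lceil s/\epsilon\rceil$ and $K=C_1L^3$.
2. The *pool* consists of the first $m$ items of $\pi$. The *leader* is initially the first item of $\pi$.
3. Mark each of the $n$ items independently with probability $L/s$.
4. List the pairs of pool items that contain a marked item and are at most $3D$ apart in $\pi$. Keep at most $N$ of them.
5. Perform $K$ *rounds*. A round has $4s$ passes, and a pass has $N$ frames. In frame $i$ of a pass:
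   - Test the $i$-th listed pair, if there is one.
   - Draw a uniform challenger from the pool. Unless it is the leader, test it against the leader. If the test returns that the challenger is better, it becomes the leader at the end of the frame.
6. Let $G$ be the graph on $[n]$ whose edges are the listed pairs for which both orders have been returned.
7. **Return** the items in order of increasing distance in $G$ from the final leader, with unreachable items last.

---

All ties are broken arbitrarily. Marking lets us test a few pairs often enough to see them cross, which we could not afford for all candidate pairs.

## 5 Upper bound on the tracking error of Drift-Rank

**Theorem 2.** *Suppose $1/n\le\kappa\le cL^{-13}$. For every initial ranking, every choice of probabilities satisfying (1), and every time $t\ge CL^6n^2/\Delta^2$, with probability at least $1-\delta$ the output of Drift-Rank satisfies*

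$$
|\pi_t(v)-r_t(v)|\le C\big(L^{11}+L^{13}\kappa\,r_t(v)\big)\qquad\text{for all }v\in[n]. \tag{3}
$$

Appendix A contains the proof.

Apart from logarithms, $n$ appears only in the initial period. Afterwards each rank is known to relative precision $\widetilde O(\kappa)$, up to a polylogarithmic additive term. The guarantee does not deteriorate with $t$.

**Remark.** For constant $\alpha\ge1$ and constant $\Delta$, the maximum error is polylogarithmic. This is within logarithmic factors of the results for noiseless comparisons [2, 3, 6], although only $n-1$ unknown and changing pairs need carry any information.

## 6 Lower bound

**Problem 1** ($\mathcal I(\Delta,\eta)$). Let $0\le\eta\le\Delta$, and let $r_0$ be uniformly random. At each time, the better item of a pair wins with probability $\frac12+\Delta$ if the pair is currently adjacent, and with probability $\frac12+\eta$ otherwise.

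This is the drifting version of the `ADJ-CNST` setting of [10]. For tiny $\eta>0$ it is the drifting version of $\mathcal I_{WST}$. Below, division by $\eta=0$ gives $+\infty$.

**Theorem 3.** *On $\mathcal I(\Delta,\eta)$, every adaptive randomized algorithm satisfies the following.*

*(a) For every $t$ and every $k\in[n]$ with $\min\{k,\kappa k\}\ge C$,*

$$
\mathbb E\,\mathrm{Inv}_k(t)\ge ck\min\Big\{k,\ \kappa k,\ \frac{\sqrt{\lambda k}}{\eta}\Big\}.
$$

*(b) If $n\ge2$ and $t\le c\min\{n^2/\Delta^2,\ n/\eta^2\}$, then $\mathbb E\,\mathrm{Inv}_n(t)\ge n^2/20$.*

If each of the top $k$ items has error at most $d$, then $\mathrm{Inv}_k\le2kd$. So for $\eta\le\Delta/\sqrt n$ and $\kappa\le1$, part (a) forces an expected maximum error $\Omega(\kappa k)$ among the top $k$ items. This matches (3) up to logarithmic factors, even against an algorithm devoted to a single $k$. Part (b) matches the initial period in the same sense.

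The proof, in Appendix B, counts pairs. In swap time $s^2$, about $ks$ pairs near the top meet, and each might have exchanged places when it met. We show that detecting such an exchange takes about $\Delta^{-2}$ comparisons charged to that pair, while each comparison is charged to at most five pairs. Only $s^2/\lambda$ comparisons are available, which is too few when $s\ll\kappa k$.

When all gaps are large, the repeated quicksort of [2] can be used instead of Drift-Rank. Together the two algorithms cover every $\eta$ (Appendix C).

**Corollary 4.** *Let $C/n\le\kappa\le1$ and $0\le\eta\le\Delta$. Over instances that satisfy (1) and have all gaps at least $\eta$, the minimax value of $\limsup_t\mathbb E\,\mathrm{Inv}_n(t)/n$ is*

$$
\min\Big\{\kappa n,\ \frac{\Delta}{\eta}\sqrt{\kappa n}\Big\}
$$

*up to powers of $\log n$. In particular, it is $\widetilde\Theta(\kappa n)$ under WST and $\widetilde\Theta(\sqrt{\kappa n})$ under SST.*

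For a fixed ranking, Lou et al. found that relying on adjacent pairs becomes advantageous at $\Delta/\eta\approx\sqrt n$. For tracking, the crossover is at $\Delta/\eta\approx\sqrt{\kappa n}$.

## 7 Conclusion and future work

Under WST, the search for neighbors among all $n$ items is a one-time cost, even when neighbors change long before the search ends. What remains is a relative rank error of $\widetilde\Theta(\lambda/\Delta^2)$.

The logarithmic factors in Theorem 2 are large, and we make no claim of practical efficiency. We do not know whether Theorem 3(a) is tight up to a constant. Unknown $\lambda$ and $\Delta$, slow drift with $\kappa<1/n$, and bounds that adapt to unequal adjacent gaps also remain open.

## A Proof of the upper bound on Drift-Rank

We begin with three lemmas on tests and on the motion of items. We then analyze one call of Refine, and finally combine the levels.

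Call Test$(u,v)$ *faulty* if the number of wins of $u$ differs by at least $b\Delta/2$ from the sum of its $b$ winning probabilities.

**Lemma 5.** *Given the history at its start, a test is faulty with probability at most $2e^{-L}$. A test that is not faulty returns $u\succ v$ only if $u$ is above $v$ at some time during the test. It does return $u\succ v$ if $p^t_{u,v}\ge\frac12+\Delta$ throughout.*

*Proof.* The Azuma–Hoeffding inequality gives the bound $2\exp(-b\Delta^2/2)\le2e^{-L}$. The other claims follow from (1) and the threshold $b(1+\Delta)/2$. $\square$

**Lemma 6.** *During a swap time $\tau\ge L$, a given item moves more than $3\sqrt{\tau L}$ from its starting rank with probability at most $2e^{-L}$.*

*Proof.* Let $X$ be the walk on $\mathbb Z$ with rate 1 in each direction. The item's rank is distributed as the image of $X$ under repeated reflection at $\frac12$ and $n+\frac12$, which is a 1-Lipschitz map. For $0\le\xi\le1$ we have $2\cosh\xi-2\le2\xi^2$. The exponential maximal inequality therefore gives

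$$\Pr\Big(\sup_{t\le\tau}|X_t-X_0|\ge x\Big)\le2e^{-\xi x+2\tau\xi^2}.$$

Take $\xi=\sqrt{L/\tau}$ and $x=3\sqrt{\tau L}$. $\square$

A test is *steady* if its two items are adjacent, and in the same order, throughout the test.

**Lemma 7.** *There is an absolute constant $p>0$ with the following property. Let $s\ge2$ be an integer, $h\in[s,2s]$ and $t_0\in[0,h]$. Two items start at most $s$ ranks apart. They are tested at swap times $t_0+ih$ for $0\le i<4s$, each test lasting at most $\epsilon\le1/100$. Then, with probability at least $p$, they have two steady tests with opposite orders.*

*Proof.* Let $Z_t$ count the items strictly between the two. It decreases at rate 2 when positive, and increases at rate at most 2. Hence it is dominated by the walk on $\{0,1,\dots\}$ with rate 2 in each direction and the downward step at 0 suppressed. That walk is the reflection at $-\frac12$ of a walk $X$ on $\mathbb Z$ with rate 2 in each direction and $X_0=Z_0<s$. Under this coupling, $X_t=0$ implies adjacency.

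Let $H$ count the indices $i\in[s,2s)$ with $X_{t_0+ih}=0$. These times lie in $[s^2,4s^2]$. The local central limit theorem gives $\Pr(X_t=0)\ge c/s$ in that range, and bounds the return probability after time $t$ by $C/\sqrt t$. Thus $\mathbb EH\ge c$ and

$$
\mathbb EH^2\le\mathbb EH\Big(1+2\sum_{i=1}^{s}\frac{C}{\sqrt{ih}}\Big)\le(1+4C)\,\mathbb EH .
$$

So $\Pr(H>0)\ge(\mathbb EH)^2/\mathbb EH^2\ge p_1$ for an absolute $p_1>0$.

At the first test that starts with the pair adjacent, the at most three boundaries touching the pair have no swap for time $\epsilon$ with probability at least $1-3\epsilon$. Hence, with probability at least $p_1/2$, that test is among the first $2s$ and is steady.

Consider the unit of swap time following this interval of length $\epsilon$. With probability at least $e^{-3}$, those boundaries have no swap. With probability at least $e^{-3}$, their only swap is a single exchange of the two items. In both cases the pair occupies the same two positions afterwards.

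The unit ends before the next test, and at least $2s$ tests remain. The first part of the proof now gives another steady test with probability at least $p_1/2$. This event depends only on the two positions and the later swaps. For each realization of those swaps, the two cases give opposite orders in that test, so one of them reverses the order of the first steady test. We may take $p=e^{-3}p_1^2/4$. $\square$

**Parameters.** We have $4L^2\kappa\le\epsilon\le6L^2\kappa$. Taking $c=1/(96C_2)$ in Theorem 2 gives

$$\theta\le1/16,\qquad n\epsilon\ge1,\qquad n\ge1/\epsilon\ge16C_2L^{11}.$$

Fix a call Refine$(\pi,k,D)$, so that $C_2L^{11}\le D\le n$ and $k=D/\theta$. Since $k\epsilon=D/(C_2L^{11})\ge1$,

$$
1\le A\le\frac{2D}{C_2L^{11}},\qquad \sqrt{C_2}\,AL^6\le s\le\frac{10D}{\sqrt{C_2}\,L^5}.
$$

Define

$$
\rho=15s\sqrt{KL}=15\sqrt{C_1}\,sL^2,\qquad M=70\rho L/s=1050\sqrt{C_1}\,L^3 .
$$

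Choose the integer $C_1$ so that $pK\ge2M$, which also gives $pK\ge8L$. Then choose $C_2$ so large that

$$
\epsilon\le\frac1{100},\qquad 32AL\le s\le\rho,\qquad 4\rho(M+3)\le D\le\frac{k}{16}. \tag{4}
$$

A pass lasts $h=N\epsilon\in[s,2s]$ in swap time, so the call lasts at most $8Ks^2$. Its number of frames $F=4sKN$ satisfies

$$
144KLmD\le F\le392KLmD<n^3, \tag{5}
$$

again for $C_2$ large.

Let $T$ be the duration of the call, and let $r$ be the true ranking at its start. Let $\mathcal A$ be the event that $\pi$ is $(k,D)$-accurate throughout the call. On $\mathcal A$, by (2), every item of current rank at most $k$ is in the pool.

**Lemma 8.** *Outside an event of probability at most $n^4e^{-L}$, the event $\mathcal A$ implies the following.*

1. *No test of the call is faulty, and every item $v$ stays within $\rho$ of $r(v)$ for time $3T$.*
2. *Every edge $\{u,v\}$ of $G$ satisfies $|r(u)-r(v)|\le2\rho$.*
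3. *If $r(u),r(v)\le3k/4$ and $|r(u)-r(v)|\le2\rho$, then $u$ and $v$ are at distance at most $M$ in $G$.*

*Proof.* By Lemma 5, and Lemma 6 with $\tau=24Ks^2$, claim 1 fails with probability at most $(4F+2n)e^{-L}$. Claim 2 follows from claim 1, since each endpoint of an edge was above the other at some time during the call.

For claim 3, we require three properties of the marks:

- At the start of each round, any $s$ consecutive positions contain a marked item.
- The pool contains at most $6mL/s$ marked items.
- For each $u$, at most $66\rho L/s$ marked items $z$ satisfy $|r(z)-r(u)|\le5\rho$.

The marks are independent of the swaps, so the first property fails with probability at most $nK(1-L/s)^s\le nKe^{-L}$. A binomial variable with mean at most $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$. As $s\le\min\{m,\rho\}$, the other two fail with total probability at most $(n+1)e^{-L}$. Under the second property, step 4 lists at most $36LmD/s\le s/\epsilon\le N$ pairs, so none is discarded.

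Fix $u\ne v$ as in claim 3. Let $W$ consist of $u$, $v$ and the marked items $z$ with $|r(z)-r(u)|\le5\rho$. The third property gives $|W|\le M$.

At the start of each round, consider the graph on $W$ formed by the edges found so far. Look for a listed pair in $W$ whose items are currently at most $s$ ranks apart and lie in different components.

- If there is one, select the first. Call the round *successful* if that pair has two steady tests with opposite orders during the round.
- If there is none, call the round successful.

By Lemma 7, each round is successful with conditional probability at least $p$, whatever the history. Hence at least $pK/2\ge M$ rounds are successful, except with probability $e^{-pK/8}\le e^{-L}$. A union bound over $u,v$ and the earlier events gives total probability at most $n^4e^{-L}$.

Assume that none of these failures occurs and that $\mathcal A$ holds. We show that a pair is selected whenever $u$ and $v$ are in different components.

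At the start of a round there is a sequence of items from $u$ to $v$ in which each consecutive pair is at most $s$ ranks apart and contains a marked item. Indeed, if the closed interval of positions between $u$ and $v$ contains a mark, take $u$, the marked items strictly between them in order, and $v$. Otherwise the interval has fewer than $s$ positions. Extend it to $s$ positions, find a marked item $z$ there, and take $u,z,v$.

Every member of the sequence has current rank within $3\rho+s\le4\rho$ of $r(u)$. It therefore belongs to $W$ and has current rank at most $k$. By (2), consecutive members are in the pool and at most $s+2D\le3D$ apart in $\pi$, so they form a listed pair. If $u$ and $v$ are in different components, then so are some two consecutive members.

Thus, while $u$ and $v$ are disconnected, each successful round merges two components, by Lemma 5. There can be at most $|W|-1$ merges. So $u$ and $v$ end up connected within $W$, which proves claim 3. $\square$

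**Lemma 9.** *The probability that $\mathcal A$ holds, no test of the call is faulty, and the final leader has rank greater than $\rho$ at the end of the call is at most $513n^5e^{-L}$.*

*Proof.* Let $\xi=1/(32A)$ and $f(y)=e^{\xi y}$. Consider a frame at whose start $\pi$ is $(k,D)$-accurate and the leader $w$ has rank $y\le k$. At the end of the frame, let $y'$ be the rank of $w$ and $Y'$ the rank of the new leader.

Let $I$ be the maximal interval of positions containing $y$ such that each of its internal boundaries has a swap during the frame. Put $B=|I|-1$. No item enters or leaves $I$ during the frame, and $\Pr(B\ge j)\le(j+1)\epsilon^j$. Define two events:

- $\mathcal G$: the challenger starts at position $y-1$, and no boundary touching positions $y-1,y$ has a swap during the frame.
- $\mathcal B$: the challenger starts in $I$ and is not $w$.

A challenger outside $I$ keeps its order relative to $w$, so a test that is not faulty promotes it only if it is better. On $\mathcal G$ such a test does promote it. Therefore, if the test is not faulty,

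$$
f(Y')\le f(y')-\mathbf 1_{\mathcal G}\big(f(y)-f(y-1)\big)+\mathbf 1_{\mathcal B}\,\xi Be^{B}f(y). \tag{6}
$$

The right side is nonnegative and depends only on the swaps and the challenger. We bound the expectations of its three terms.

*Motion.* The generator of a single item's rank maps $f$ to a function bounded by $2\xi^2f+2\xi$, where the last term accounts for position 1. By Grönwall's inequality and $\epsilon=A/m$,

$$\mathbb Ef(y')\le e^{2\xi^2\epsilon}\big(f(y)+2\xi\epsilon\big)\le\Big(1+\frac{\xi}{8m}\Big)f(y)+1 .$$

*Gain.* If $y\ge2$, the item at position $y-1$ is in the pool, so $\Pr(\mathcal G)\ge(1-3\epsilon)/m$. Since $1-e^{-\xi}\ge\xi/2$, the subtracted term has expectation at least $3\xi f(y)/(8m)$. If $y=1$ the term is absent, but then $3\xi f(y)/(8m)\le1$.

*Loss.* Given the swaps, $\mathcal B$ has probability at most $B/m$. The last term therefore has expectation at most

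$$\frac{\xi f(y)}m\sum_{j\ge1}j^2(j+1)(e\epsilon)^j\le\frac{\xi f(y)}{8m}.$$

Altogether, the right side of (6) has expectation at most $(1-\frac{\xi}{8m})f(y)+2$.

Let $Y_i$ be the leader's rank after $i$ frames. Let $\mathcal E_i$ be the event that $\pi$ has been accurate up to and including that moment, that no test of the call has yet been faulty, and that $Y_j\le k$ for all $j<i$. On $\mathcal E_0$ we have $Y_0\le D+1$. By induction,

$$
\mathbb E\big[f(Y_i)\mathbf 1_{\mathcal E_i}\big]\le e^{\xi(D+1-i/(8m))}+\frac{16m}{\xi}\le e^{\xi(D+1-i/(8m))}+512n^2 .
$$

By (4), both $\xi(k-D-1)$ and $\xi\rho$ are at least $L$. By (5), $F\ge8m(D+1)$. Markov's inequality now bounds each of $\Pr(\mathcal E_i,\,Y_i>k)$ for $i<F$, and $\Pr(\mathcal E_F,\,Y_F>\rho)$, by $513n^2e^{-L}$. These $F+1\le n^3$ events cover the event in the lemma. $\square$

**Lemma 10.** *Outside an event of probability at most $n^6e^{-L}$, if $\mathcal A$ holds then the output of Refine is $(k/2,D/2)$-accurate throughout the time $2T$ following the call.*

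*Proof.* Exclude the events of Lemmas 8 and 9, whose total probability is at most $n^6e^{-L}$. The final leader $x$ then satisfies $r(x)\le2\rho$. Write $d$ for distance in $G$.

Suppose $r_t(u)\le k/2$ and $r_t(v)>r_t(u)+D/2$ at a time $t$ in the stated interval. By Lemma 8 and (4),

$$r(u)\le k/2+\rho,\qquad r(v)>r(u)+2\rho(M+2).$$

Claim 3 of Lemma 8, applied to consecutive ranks, shows that $d(x,u)$ is finite. If $d(x,v)=\infty$, we are done.

Otherwise, let $w$ be the first vertex with $r(w)\ge r(u)$ on a shortest path from $x$ to $v$. Claim 2 and $r(x)\le2\rho$ give $r(w)\le r(u)+2\rho\le3k/4$. Thus $d(w,u)\le M$ by claim 3, while $d(w,v)>M+1$ by claim 2. Consequently

$$d(x,u)\le d(x,w)+M<d(x,v),$$

and $u$ precedes $v$ in the output. $\square$

*Proof of Theorem 2.*

**Initial period.** Let $T_j$ be the duration of a call at level $j$. It is nonincreasing in $j$, and (5) gives $T_j=O(L^6nD_j/\Delta^2)$. Hence $2\sum_jT_j=O(L^6n^2/\Delta^2)$. Fix $t\ge2\sum_jT_j$.

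The *parent* of a call at level $j\ge1$ is the last call of level $j-1$ completed by its start. The call ends within time $2T_{j-1}$ of its parent's end. Take the last call completed by time $t$ at each level, together with all its ancestors. These calls exist by the choice of $t$. They form a deterministic set of size at most $J^2$.

The conclusion of Lemma 10 holds for all of them except with probability $J^2n^6e^{-L}\le\delta$. The input of level 0 is always accurate, because $D_0=n$. By induction along parents, every stored ranking $\pi^{(j)}$ is $(k_j,D_j)$-accurate at time $t$.

**Tracking error.** Fix $v$, and let $j$ be the index that defines its score. Such an index exists because $k_0/2\ge n$. Since $D_j\le k_j/16$, (2) gives $r_t(v)\le k_j$, so the score is within $D_j$ of $r_t(v)$.

If $j<J$, then $r_t(v)>k_j/8$. Otherwise (2) would give $\pi^{(j+1)}(v)\le k_j/8+D_j/2\le k_{j+1}/2$, contradicting the maximality of $j$. As $D_j=\theta k_j$, in all cases the score is within

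$$g(v)=D_J+8\theta\,r_t(v)$$

of $r_t(v)$. If sorting by score misorders $u$ and $v$, then

$$|r_t(u)-r_t(v)|\le g(u)+g(v)\le2g(v)+\tfrac12|r_t(u)-r_t(v)| .$$

So $v$ is misordered only with items at most $4g(v)$ ranks away, and $|\pi_t(v)-r_t(v)|\le4g(v)$. Finally, $D_J<2C_2L^{11}$ and $\theta\le6C_2L^{13}\kappa$, which yields (3). $\square$

## B Lower bound analysis

By conditioning on its random choices, we may assume that the algorithm is deterministic. Fix the reporting time $t$ and a window $(t-T,t)$, which contains at most $T$ comparisons. For a trajectory $\omega$ of the true ranking, let $\mathbb P_\omega$ be the law of the transcript before time $t$.

Let $e=\{u,v\}$ be a pair of items. A comparison in the window is *charged to $e$ under $\omega$* in either of two cases:

- It compares $u$ with $v$.
- It compares one member of $e$ with an item outside $e$ that, under $\omega$, is at that moment adjacent to the **other** member of $e$.

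Let $Q_e^\omega$ count these comparisons. Let $R_e$ count all comparisons in the window that involve $u$ or $v$.

A comparison of $a$ with $a'$ can be charged only to $\{a,a'\}$, to $a$ paired with a neighbor of $a'$, or to $a'$ paired with a neighbor of $a$. Hence, for every transcript,

$$
\sum_eQ_e^\omega\le5T. \tag{7}
$$

With $\beta=1/3200$, define

$$
x_e(\omega)=\mathbb P_\omega\big(Q_e^\omega>\beta/\Delta^2\big),\qquad
y_e(\omega)=\mathbb P_\omega\big(R_e>\beta/\eta^2\big).
$$

Let $\mathrm{err}_e(\omega)$ be the probability under $\omega$ that $\pi_t$ misorders $e$.

**Lemma 11.** *Suppose $\omega$ and $\omega'$ agree at all comparisons before the window. Suppose that at each comparison in the window they agree or differ by exchanging $u$ and $v$, and that at time $t$ they differ by this exchange. Then*

$$
\mathrm{err}_e(\omega)+\mathrm{err}_e(\omega')\ge\tfrac45-x_e(\omega)-x_e(\omega')-y_e(\omega).
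$$

*Proof.* Halt the algorithm just before the first comparison that would make $Q_e^\omega$ or $Q_e^{\omega'}$ exceed $\beta/\Delta^2$, or make $R_e$ exceed $\beta/\eta^2$. As both trajectories are fixed, this is one stopping rule on transcripts, common to both laws.

A comparison involving neither $u$ nor $v$ has the same law under both trajectories. So does any comparison at a time when they agree. Consider one of the remaining comparisons.

- If it is charged to $e$ under neither trajectory, its pair is nonadjacent under both. The two winning probabilities then differ by at most $2\eta$.
- Otherwise they differ by at most $2\Delta$.

For $q,q'\in[\frac14,\frac34]$ we have $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(q'))\le\frac{16}3(q-q')^2$. By the chain rule, the divergence between the halted transcripts is at most $\frac{64}3(2\beta+\beta)=64\beta$. By Pinsker's inequality, their total variation distance is at most $\sqrt{32\beta}=1/10$.

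Under $\omega$, the counters $Q_e^\omega$ and $R_e$ cause a halt with probabilities at most $x_e(\omega)$ and $y_e(\omega)$. The counter $Q_e^{\omega'}$ causes a halt with probability at most $x_e(\omega')$ under $\omega'$, and hence at most $x_e(\omega')+1/10$ under $\omega$. The full transcripts therefore have total variation distance at most

$$\tfrac15+x_e(\omega)+x_e(\omega')+y_e(\omega).$$

The correct orders of $e$ at time $t$ are opposite under $\omega$ and $\omega'$. So the two error probabilities sum to at least one minus this distance. $\square$

*Proof of Theorem 3.* Suppose that for each pair $e$ we have an event $\Omega_e$ and a measure-preserving involution $\omega\mapsto\omega'$ of $\Omega_e$ to which Lemma 11 applies. Suppose also that, for every $\omega$, each item lies in at most $d$ pairs $e$ with $\omega\in\Omega_e$. Then $\sum_e\mathbf 1_{\Omega_e}R_e\le2dT$. Integrate Lemma 11 over $\Omega_e$, sum over $e$, and apply Markov's inequality with this bound and (7):

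$$
2\sum_e\mathbb E\big[\mathbf 1_{\Omega_e}\mathrm{err}_e\big]\ \ge\ \frac45\sum_e\Pr(\Omega_e)-T\big(32000\,\Delta^2+6400\,d\eta^2\big). \tag{8}
$$

**Part (a).** Put

$$s=\Big\lfloor10^{-7}\min\big\{k,\ \kappa k,\ \sqrt{\lambda k}/\eta\big\}\Big\rfloor,\qquad T=s^2/\lambda .$$

Since $\sqrt{\lambda k}/\eta\ge\sqrt{\kappa k}$, the hypothesis gives $1\le s<k$. If $t<T$, start the ranking process from the uniform distribution at time $t-T$. That distribution is stationary, so the instance is unchanged.

Generate the swaps by giving each boundary a clock of rate $2\lambda$, with a fair coin at each ring deciding whether to swap. We include the rings and coins in $\omega$. Two items *meet* when they are adjacent and the clock between them rings.

Let $\Omega_e$ be the event that the members of $e$ meet during the window and, at time $t$, are both in the top $k$ and at most $s$ ranks apart. Thus we may take $d=2s$.

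On $\Omega_e$, obtain $\omega'$ by reversing the coin at their first meeting in the window. This exchanges the two items from that moment on and leaves all other items unchanged, so it preserves $\Omega_e$. Given the initial ranking and the ring times, the first meeting is determined by the earlier coins. The map is therefore an involution of equally likely coin sequences, and it preserves measure.

There are $\sum_{i=1}^s(k-i)\ge ks/2$ pairs of positions in the top $k$ at distance at most $s$. Fix one, and follow its occupants backward from time $t$. The reversed clocks and coins have the same law as the forward ones.

In swap time, the number of items between the two occupants starts below $s$. It increases at rate at most 2 and decreases at rate 2, where a meeting counts as a step from 0 to $-1$. So the meeting probability is at least $\Pr(X\le-s)$, where $X$ is the increment over time $s^2$ of a walk with rate 2 in each direction.

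We have $\mathbb EX^2=4s^2$ and $\mathbb EX^4=48s^4+4s^2\le52s^4$. The Paley–Zygmund inequality gives $\Pr(|X|\ge s)\ge9/52$, so $\Pr(X\le-s)>1/12$. Thus $\sum_e\Pr(\Omega_e)\ge ks/24$, and (8) yields

$$
2\,\mathbb E\,\mathrm{Inv}_k(t)\ge ks\Big(\frac1{30}-\frac{32000\,s}{\kappa k}-\frac{12800\,s^2\eta^2}{\lambda k}\Big)\ge\frac{ks}{40}.
$$

**Part (b).** Take $T=t$, and let each $\Omega_e$ be the whole space. Obtain $\omega'$ by exchanging the members of $e$ at all times. This preserves measure because $r_0$ is uniform. With $d=n$ and $t\le10^{-6}\min\{n^2/\Delta^2,n/\eta^2\}$, inequality (8) gives

$$2\,\mathbb E\,\mathrm{Inv}_n(t)\ge\frac45\binom n2-\frac{n^2}{25}\ge\frac{n^2}{10}.\qquad\square$$

## C Proof of Corollary 4

The lower bound is Theorem 3(a) with $k=n$. For the upper bounds take $\delta=n^{-2}$, so that failures contribute at most 1 to the expected Kendall distance. Average error $\widetilde O(\kappa n)$ follows from Theorem 2 when $\kappa\le cL^{-13}$, and is trivial otherwise.

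It remains to obtain error $\widetilde O(\sqrt{\lambda n}/\eta)$ when all gaps are at least $\eta>0$. We use repeated quicksort as in [2], and include the routine analysis for completeness.

Run Test with $\eta$ in place of $\Delta$. Allot $CnL$ tests to each run of quicksort, and always report the last completed run. Two runs take swap time $\tau=\Theta(\lambda nL^2/\eta^2)\ge L$. Put $\rho=3\sqrt{\tau L}$. A run splits every group of more than $16\rho$ items at a uniformly random pivot, resolving 'unsure' arbitrarily. Smaller groups are ordered arbitrarily.

Let $r$ be the true ranking at the start of a run. By Lemmas 5 and 6, except with probability $O(nLe^{-L})$, no item moves more than $\rho$ during two runs, and every tested pair more than $2\rho$ apart in $r$ is ordered correctly.

In a group of size $g$, with probability at least $1/2$ the pivot has at most $3g/4$ items on each side in $r$. Each part then has size at most $3g/4+2\rho\le7g/8$. By a Chernoff bound, the recursion depth is $O(L)$ except with probability $ne^{-L}$, so the allotted tests suffice.

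If a pivot step places $u$ before $v$, then $r(u)\le r(v)+4\rho$. Two items in the same final group are at most $25\rho$ apart in $r$. Otherwise some item outside the group would lie between them, more than $4\rho$ from each, and it could be placed neither before nor after the group. The maximum error is therefore $O(\rho)=\widetilde O(\sqrt{\lambda n}/\eta)$ throughout the next run.

Finally, $\sqrt{\lambda n}/\eta=(\Delta/\eta)\sqrt{\kappa n}$. Under SST, condition (1) forces all gaps to be at least $\Delta$, and $\mathcal I(\Delta,\Delta)$ satisfies SST. So the case $\eta=\Delta$ gives the SST rate. $\square$
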